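# Optimal Deterministic Merging of Ads and Organic Items in Heterogeneous Slots Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

A product on a search result page can appear as a paid ad or as a free organic item, but not as both. An, Li, Qi and Zhang gave approximately optimal truthful mechanisms for this merging problem with identical slots, and asked about optimal mechanisms and heterogeneous slots. We study deterministic dominant-strategy mechanisms in the standard position-auction model, with independent, regular, finitely supported priors. We first prove that deciding whether a given objective value is attainable is NEXP-complete. This remains true under a relative gap of $n^{-C}$, where $n$ is the number of items and $C$ is a constant. Hence, with no complexity assumption, the optimal value has no fully polynomial-time approximation scheme. Next, we show, again unconditionally, that no deterministic polynomial-time algorithm runs an optimal mechanism on every instance. Finally, unless NEXP = MA, polynomial-size circuits cannot always represent a $(1-n^{-C})$-approximate mechanism. The hard instances have a growing number of slots, with weights close enough that an item draws more clicks in any organic slot than in any ad slot.

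## 1 Introduction

An e-commerce platform fills each result page from two sources. An auction selects ads, which earn revenue, and a recommender selects organic items, which serve the user better. The same product is often a candidate in both systems. If it may appear only once, its owner has a new way to manipulate: bid low, lose the ad, and collect the organic clicks for free.

Li et al. (2024) showed that deterministic truthful mechanisms must therefore satisfy *form stability*: an item's own bid cannot affect whether it is shown organically. They studied a single slot. An et al. (2025) treated $k$ identical slots and proposed the G-FIX and G-CHANGE mechanisms. G-CHANGE is optimal for three items and two slots, and $1/2$-approximate in general. They left open the design of optimal mechanisms and the case of heterogeneous slots.

Heterogeneous slots are the usual case, since higher positions get more attention. When every candidate has only one form, they cause no difficulty: the optimal mechanism sorts by a virtual score (Myerson 1981; Li et al. 2023). This raises three questions for candidates with two forms. 1. Can the optimal objective be computed? 2. Can an optimal mechanism be run efficiently? 3. Does a near-optimal mechanism at least have a compact description?

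### 1.1 Main Contribution

We give negative answers for deterministic mechanisms that are incentive compatible (IC) in dominant strategies and individually rational (IR). Each owner has one private number, the priors are independent, regular and explicitly listed, and click-through rates are separable.

- **The optimal value.** Deciding whether a given objective is attainable is NEXP-complete, even with a relative gap of $n^{-C}$ and polynomially bounded data (Theorem 1). Unconditionally, the optimal value has no fully polynomial-time approximation scheme (FPTAS).
- **Optimal mechanisms.** With data written in binary, producing a single page of an optimal mechanism is EXP-hard, whichever optimal mechanism is used (Theorem 2). So no polynomial-time score, index or recursion is optimal on all instances.
- **Near-optimal mechanisms.** In the worst case, $(1-n^{-C})$-approximate mechanisms have no polynomial-size circuits unless NEXP = MA. They cannot be run in polynomial space unless NEXP = PSPACE (Theorem 3).

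These results hold for every fixed rational ratio $R>1$ of organic to ad click-through rates, with linearly decreasing slot weights in $(1/R,1]$ and a growing number of slots. They do not exclude a $(1-\varepsilon)$-approximation for fixed $\varepsilon$.

The hardness of the value extends to atomless regular priors (Proposition 1). In contrast, known methods solve the randomized Bayesian version in polynomial time (Proposition 2).

The reason for the hardness is that form stability forces a decision to be made without one piece of information, like the answer of a prover in a multi-prover proof. We show that a ranked page can check many such decisions against each other.

### 1.2 Related Works

Our model adds the position weights of Edelman, Ostrovsky and Schwarz (2007) and Varian (2007) to the model of Li et al. (2024) and An et al. (2025). Li et al. (2023) solve the position model when ads and organic items are distinct candidates.

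Well-known hardness results in mechanism design concern richer settings. Conitzer and Sandholm (2002) prove NP-completeness for deterministic mechanisms with general preferences. Papadimitriou and Pierrakos (2011) prove NP-hardness for correlated bidders. Daskalakis, Deckelbaum and Tzamos (2014) prove #P-hardness for multi-dimensional values. Gopalan, Nisan and Roughgarden (2015) show that the optimal revenue can be hard to compute even when the optimal auction is easy to run, which is why we treat these two tasks separately. Aggarwal et al. (2005) relate deterministic truthful auctions to guessing games in which each player misses one input.

On the complexity side, we start from MIP = NEXP (Babai, Fortnow and Lund 1991). We pass through dependency quantified formulas, whose exact versions are NEXP-complete (Peterson, Reif and Azhar 2001; Lee and Jiang 2019). Our gap version combines two known ideas: routing queries through a permutation network (as in Polishchuk and Spielman 1994) and testing sortedness by binary search (Ergün et al. 2000). The main new step is the embedding into a position auction in Section 4.

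## 2 Model and Preliminaries

### 2.1 Merging Mechanism

There are $n$ items and $k$ slots with weights $1=\beta_1>\dots>\beta_k>0$. In slot $j$, the ad form of item $i$ has click-through rate $\beta_j\alpha_i^A$ and user experience $\beta_j\gamma_i^A$. The organic form has $\beta_j\alpha_i^O$ and $\beta_j\gamma_i^O$. We assume $0<\alpha_i^A<\alpha_i^O$ and $0\le\gamma_i^A\le\gamma_i^O$.

A *page* assigns some items to distinct slots, each in one form. Slots may stay empty. We write $j_i$ for the slot of item $i$, with $j_i=\infty$ and $\beta_\infty=0$ if it is not shown.

Values per click are independent. Unless stated otherwise, each prior is an explicit list of positive rational values $b^1<b^2<\cdots$ and their probabilities, and bids come from this list. The virtual value is
$$\phi_i(b^t)=b^t-(b^{t+1}-b^t)\,\frac{\Pr[b_i>b^t]}{\Pr[b_i=b^t]},$$
which equals $b^t$ at the top value. The prior is *regular* if $\phi_i$ is non-decreasing.

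**Definition 1 (Merging Mechanism).** A merging mechanism maps each bid profile $\boldsymbol b$ deterministically to a page and to a price $p_i(\boldsymbol b)\ge0$ per click for each ad. Organic clicks are free. Let $X_i$ be the click-through rate of item $i$ and $P_i$ its expected payment. The mechanism is *IC* if, for all bids of the others, an owner with value $b_i$ maximizes $b_iX_i-P_i$ by bidding $b_i$. It is *IR* if $p_i(\boldsymbol b)\le b_i$.

The objective OBJ is expected revenue plus expected user experience. OPT is its maximum over IC and IR mechanisms.

### 2.2 Characterization of IC, IR, and Feasibility

Call $a_i=\alpha_i^A\phi_i(b_i)+\gamma_i^A$ the *ad score* of item $i$, and $o_i=\gamma_i^O$ its *organic score*. A *line* of item $i$ is the set of profiles obtained by fixing $\boldsymbol b_{-i}$ and varying $b_i$.

**Definition 2 (Admissible Rule).** A map from profiles to pages is *admissible* if, on every line of every item $i$, one of the following holds:

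1. item $i$ is organic in the same slot at every bid;
2. item $i$ is never organic, and $\beta_{j_i}$ is non-decreasing in $b_i$.

The next lemma carries form stability over to position weights.

**Lemma 1.** Suppose $\beta_k\alpha_i^O>\alpha_i^A$ for all $i$. A rule admits IC and IR prices if and only if it is admissible. With the best prices, its objective is
$$\mathrm{OBJ}=\mathbb E\Big[\sum_{i\text{ ad}}\beta_{j_i}a_i+\sum_{i\text{ organic}}\beta_{j_i}o_i\Big].\tag{1}$$

*Proof.* Fix a line, and let $X^t,P^t$ be the outcome at bid $b^t$. IC implies that $X^t$ is non-decreasing and that
$$b^t(X^{t+1}-X^t)\le P^{t+1}-P^t\le b^{t+1}(X^{t+1}-X^t).$$

Suppose the item is organic at some bid. Every organic placement has a higher click-through rate than every ad placement, so the item is organic at the top bid too. Then
$$0=P^{\rm top}\ge P^1+b^1(X^{\rm top}-X^1).$$
Since $P^1\ge0$ and $b^1>0$, $X^t$ is constant. This is case 1, and zero payments implement it.

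Otherwise we are in case 2. The displayed bounds and IR give $P^t\le\sum_{s\le t}b^s(X^s-X^{s-1})$, where $X^0=0$. These upper bounds are Myerson's payments. They are non-negative, IC and IR, and their expectation is $\mathbb E[\phi_iX_i]$. ∎

Fix a rational $R>1$ from now on. We may specify items directly by their scores.

**Lemma 2.** Any distribution on positive ad scores $a^1<a^2<\cdots$ with finite support, together with any organic score $o\ge0$, is realized by an item with $\alpha^O=1$, $\alpha^A=1/R$, $\gamma^A=0$ and a regular prior.

*Proof.* Set $\gamma^O=o$, and give the value $b^t=R\,\mathbb E[a\mid a\ge a^t]$ the probability of $a^t$. These values are positive and increasing. Moreover,
$$\phi(b^t)\Pr[a=a^t]=b^t\Pr[a\ge a^t]-b^{t+1}\Pr[a>a^t]=Ra^t\Pr[a=a^t].\qquad∎$$

## 3 A Labeling Problem on the Hypercube

Before constructing hard instances, we isolate the combinatorial problem that they encode. The proofs for this section are in Appendix A.

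**Definition 3 (Dependency Formula).** A dependency formula $\Phi$ is a CNF formula in universal variables $z\in\{0,1\}^N$ and existential variables $y_\nu$, each with a set $I_\nu\subseteq[N]$. A *strategy* makes each $y_\nu$ a function of $z$ that is *blind to* $I_\nu$, meaning that it does not depend on those coordinates. The value $\mathrm{val}(\Phi)$ is the largest fraction of points $z$ at which a strategy satisfies all clauses.

**Lemma 3.** For every language $L\in\mathrm{NEXP}$, a polynomial-time algorithm maps a word $\omega$ to a dependency formula with $N\ge|\omega|$ such that:

- if $\omega\in L$, its value is $1$;
- if $\omega\notin L$, its value is at most $1-1/\mathrm{poly}(|\omega|)$.

A page cannot evaluate a formula directly. It can, however, select one item for an organic slot. We therefore pass to a problem with a single choice at each point. Let $e_c$ denote the $c$-th unit vector.

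**Definition 4 (Labeling).** An instance has a product distribution $\mu$ on $\{0,1\}^d$, with $\mu_c=\Pr[x_c=1]$, and $m$ labels. Label $\ell$ has a non-empty subcube $C_\ell$ and a set of directions $S_\ell\subseteq[d]$. A *labeling* is a map $f:\{0,1\}^d\to[m]\cup\{\bot\}$. A point $x$ is *defective* unless all of the following hold:

1. $f(x)=\ell$ for some label $\ell$;
2. $x\in C_\ell$;
3. $f(x+e_c)=\ell$ for every $c\in S_\ell$ with $x_c=0$.

We write $\mathrm{def}(f)$ for the $\mu$-measure of the defective points.

**Lemma 4.** Let $\Phi$ have $N$ universal variables, and let $K\ge2$ be its total number of existential variables and clauses. In polynomial time one can build a labeling instance with $d=N+K$ and $\mu_c\in\{1/2,1/K\}$ such that:

1. If $\mathrm{val}(\Phi)=1$, some labeling has no defective point.
2. Every labeling satisfies $\mathrm{def}(f)\ge\dfrac{1-\mathrm{val}(\Phi)}{3K(1+KN)}$.
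3. A labeling with no defective point encodes a strategy that satisfies $\Phi$ everywhere. Each $y_\nu(z)$ is read from the label of one explicitly given point.

## 4 Hardness of the Merging Problem

We now turn a labeling instance into a merging instance and prove our main result.

**Theorem 1.** For every rational $R>1$ there is a constant $C$ such that the following problem is NEXP-hard: given a merging instance with $n$ items and a number $\tau>0$, distinguish
$$\mathrm{OPT}\ge\tau\qquad\text{from}\qquad\mathrm{OPT}<(1-n^{-C})\,\tau .$$
This holds even when:

- the priors are independent, regular and finitely supported;
- every item has $\alpha_i^O=1$, $\alpha_i^A=1/R$ and $\gamma_i^A=0$;
- $\beta_j=1-(j-1)\lambda$, where $\lambda=(1-1/R)/k$;
- every number in the instance is a ratio of integers bounded by $n^C$.

For all instances with finitely supported priors, deciding whether $\mathrm{OPT}\ge\tau$ is in NEXP. That problem is therefore NEXP-complete.

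Intuitively, the page has $d$ zones of two slots each, followed by one last slot. The bids of $d$ *address items* spell a point $x$. The $m$ *label items* compete for the last slot, and the one shown there organically is the label of $x$.

Occasionally a label item bids high enough to enter a zone. If it is organic, form stability keeps it in the last slot. The resulting loss depends on $x$, which lets us reward $x\in C_\ell$. If it is not organic, it climbs and pushes an address item down. Monotonicity for that address item then ties together the labels of $x$ and $x+e_c$.

The obstacle is that a climbing item shifts every zone it passes, which would create ties in unwanted directions. A *buffer item* in each zone absorbs these shifts.

### 4.1 The Construction

Take a labeling instance from Lemma 4. Let $k=2d+1$, $n=2d+m$ and $\rho=\min_c\mu_c$. Use the weights in Theorem 1. Since $\beta_k>1/R$, Lemmas 1 and 2 apply, so we work with admissible rules and objective (1).

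Let $\sigma_{\ell c}$ be $1$ if $C_\ell$ requires $x_c=1$, be $-1$ if it requires $x_c=0$, and be $0$ otherwise. Put $\sigma_{\ell0}=0$. For a small $\varepsilon>0$, define
$$B_c=4(d-c)+2,\qquad J_c=2\beta_{2c},\qquad t_{\ell c}=\begin{cases}B_c+2,&c\in S_\ell,\\ B_c+1,&c\notin S_\ell,\end{cases}$$
$$q_{\ell c}=\varepsilon(3+\sigma_{\ell c}-\sigma_{\ell,c-1})\in[\varepsilon,5\varepsilon],\qquad Z_\ell=1+\sum_cq_{\ell c},\qquad Z=\prod_\ell Z_\ell .$$

The items are as follows. *Zone* $c$ consists of $A_c$ and $G_c$.

| Item | Ad score | Organic score |
|---|---|---|
| Address $A_c$, $c\in[d]$ | $B_c+x_c$, where $\Pr[x_c=1]=\mu_c$ | $B_c+\mu_c$ |
| Buffer $G_c$, $c\in[d]$ | the *jackpot* $J_c/\varepsilon^2$ with probability $\varepsilon^2$; otherwise $B_c+1$ | $B_c+3$ |
| Label $\ell\in[m]$ | the *low* score $1$ with probability $1/Z_\ell$; for each $c$, the *high* score $t_{\ell c}$ with probability $q_{\ell c}/Z_\ell$ | $\mathbb E[a_\ell]+w_\ell/Z_\ell$ |

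It remains to define the bonus $w_\ell$. Let $\theta_{2c-1}(x)=B_c+3$ and $\theta_{2c}(x)=B_c+x_c$, and put
$$D_{\ell c}(x)=\lambda\sum_{r=2c}^{k-1}\big(t_{\ell c}-\theta_r(x)\big)=D_{\ell c}(0)-\lambda\sum_{c'\ge c}x_{c'} .$$
Every term of the first sum is non-negative. With $N_\ell=|\{c:\sigma_{\ell c}=1\}|$, define $w_\ell$ by
$$\beta_kw_\ell=\sum_cq_{\ell c}D_{\ell c}(0)+\varepsilon\lambda(1-N_\ell).$$

We have $\sum_{c\le c'}q_{\ell c}=\varepsilon(3c'+\sigma_{\ell c'})$ and $\sum_c\sigma_{\ell c}x_c=N_\ell-\mathrm{dist}(x,C_\ell)$, where dist is Hamming distance. Therefore
$$\beta_kw_\ell-\sum_cq_{\ell c}D_{\ell c}(x)=\varepsilon\lambda\big(h(x)-\mathrm{dist}(x,C_\ell)\big),\qquad h(x):=1+3\sum_cc\,x_c.\tag{2}$$
Taking $x\in C_\ell$ shows that $w_\ell>0$. Also $w_\ell\le\varepsilon\cdot\mathrm{poly}(n)$.

We assume throughout that $5dm\varepsilon\le1$, that $J_c/\varepsilon^2>B_c+1$, and that $\sum_\ell w_\ell\le\lambda$. These conditions hold for all $\varepsilon$ below some inverse polynomial in $n$. The first gives $Z\le3$.

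### 4.2 Decomposing the Objective

Call a profile *calm* if no buffer has its jackpot. Two kinds of calm profile matter:

- the *base profile* $x$, in which all label items are low;
- the *probe profile* $(x,\ell,c)$, in which $\ell$ has score $t_{\ell c}$ and the other label items are low.

A buffer in slot $j$ can be organic, or it can keep the option of moving to slot 1 at its jackpot. The better choice is worth about
$$V_c(j)=\max\{\beta_j(B_c+3),\ \beta_j(B_c+1)+J_c\}.$$
The first term is larger exactly when $j<2c$. For the page shown at a calm profile $\boldsymbol b$, let
$$\mathrm{Val}(\boldsymbol b)=\sum_cV_c(j_{G_c})+\sum_{i\text{ not a buffer}}\beta_{j_i}a_i .$$

We split this value into layers. Let $\lambda_r=\lambda$ for $r<k$ and $\lambda_k=\beta_k\ge\lambda$, so that $\beta_j=\sum_{r=j}^k\lambda_r$. The *layer-$r$ score* of $G_c$ is $B_c+3$ if $r<2c$, and $B_c+1$ if $r\ge2c$. For any other item it is the ad score. All layer scores are positive integers.

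Let $\mathrm{Sum}_r(\boldsymbol b)$ be the total layer-$r$ score in the first $r$ slots. Let $\mathrm{Top}_r(\boldsymbol b)$ be the sum of the $r$ largest layer-$r$ scores. Since $J_c=2\beta_{2c}$,
$$\mathrm{Val}=\sum_cJ_c+\sum_r\lambda_r\mathrm{Sum}_r=\mathrm{Ideal}-\mathrm{Reg},$$
where
$$\mathrm{Ideal}=\sum_cJ_c+\sum_r\lambda_r\mathrm{Top}_r,\qquad \mathrm{Reg}=\sum_r\lambda_r(\mathrm{Top}_r-\mathrm{Sum}_r).$$
Ideal does not depend on the page. Each difference in the *regret* Reg is a non-negative integer.

The layer scores of zone $c$ lie in $[B_c,B_c+3]$. Hence the zones are strictly ordered, and all lie above the low label items. For $r<k$, the $r$-th largest layer-$r$ score at base profile $x$ is $\theta_r(x)$. It follows that
$$\mathrm{Top}_r(x,\ell,c)-\mathrm{Top}_r(x)=\begin{cases}0,&r<2c,\\ t_{\ell c}-\theta_r(x),&2c\le r<k,\\ t_{\ell c}-1,&r=k.\end{cases}\tag{3}$$

Define the benchmark
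$$T=\mathbb E_{x\sim\mu}\Big[\mathrm{Ideal}(x)+\sum_{\ell,c}q_{\ell c}\,\mathrm{Ideal}(x,\ell,c)+\varepsilon\lambda h(x)\Big].$$
The integrand is affine in $x$, so $T$ is computable in polynomial time. Also $1\le T\le\mathrm{poly}(n)$.

The *shortfall* of a rule at $x$ is
$$\Lambda(x)=\varepsilon\lambda h(x)+\mathrm{Reg}(x)+\sum_{\ell,c}q_{\ell c}\,\mathrm{Reg}(x,\ell,c)-\sum_{\ell\text{ organic at }x}\beta_{j_\ell}w_\ell .$$

Say that a rule *uses buffers well* if, at every calm profile, each $G_c$ satisfies one of two conditions:

- it is organic in a slot $j<2c$; or
- it is not organic, has $j\ge2c$ (possibly $j=\infty$), and would receive slot 1 at its jackpot.

**Lemma 5.** There is a polynomial $P$, depending only on $R$, such that every admissible rule satisfies
$$Z\cdot\mathrm{OBJ}\le T-\mathbb E_x\Lambda(x)+\varepsilon^2P(n).$$
If the rule uses buffers well, then also $Z\cdot\mathrm{OBJ}\ge T-\mathbb E_x\Lambda(x)-\varepsilon^2P(n)$.

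*Proof.* Call an error *negligible* if it is at most $\varepsilon^2\,\mathrm{poly}(n)$.

*Address and label items.* On a line where item $i$ is organic, its slot is constant. So (1) is unchanged if we replace $o_i$ by $a_i+(o_i-\mathbb E a_i)$. The bonus $o_i-\mathbb Ea_i$ is $0$ for address items and $w_\ell/Z_\ell$ for label item $\ell$. These scores are polynomially bounded, and a profile fails to be calm with probability at most $d\varepsilon^2$. Conditioning on calm profiles thus changes the contribution of these items negligibly.

*Buffers.* Consider a line of $G_c$, and let $j$ be its slot at score $B_c+1$. If it is organic, its expected contribution on the line is $\beta_j(B_c+3)$. Otherwise the contribution is at most $(1-\varepsilon^2)\beta_j(B_c+1)+J_c$, with equality if the jackpot gets slot 1. In both cases it is at most $V_c(j)\le4d+1$.

Lines on which another buffer has its jackpot therefore contribute negligibly. Each remaining line contains exactly one calm profile. If buffers are used well, its contribution is within $\varepsilon^2(B_c+1)$ of $V_c(j)$.

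Up to a negligible error, OBJ is thus at most
$$\mathbb E\Big[\mathrm{Val}(\boldsymbol b)+\sum_{\ell\text{ organic}}\beta_{j_\ell}w_\ell/Z_\ell\ \Big|\ \text{calm}\Big],$$
and equals it when buffers are used well.

*Rare events.* Two or more label items are high with probability at most $(5dm\varepsilon)^2$, so Val on those profiles is negligible. The bonus of $\ell$ on lines where another label item is high totals at most $5dm\varepsilon\,w_\ell$, which is also negligible.

Given calmness, base profile $x$ has probability $\mu(x)/Z$, and probe profile $(x,\ell,c)$ has probability $\mu(x)q_{\ell c}/Z$. The line of $\ell$ through $x$ has probability $\mu(x)Z_\ell/Z$. Multiplying by $Z$ and substituting $\mathrm{Val}=\mathrm{Ideal}-\mathrm{Reg}$ gives both claims. ∎

### 4.3 From Labelings to Mechanisms

**Lemma 6.** If some labeling $f$ has no defective point, then $Z\cdot\mathrm{OPT}\ge T-\varepsilon^2P(n)$.

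*Proof.* We define a rule, check that it is admissible, and show that its shortfall is zero.

*The rule.* At calm profiles, the pages are as follows.

1. At $x$, and at $(x,f(x),c)$ for every $c$, show the *standard page* $(G_1,A_1,\dots,G_d,A_d,f(x))$, with $f(x)$ organic.
2. At $(x,\ell,c)$ with $\ell\ne f(x)$, keep the first $2c-1$ slots of the standard page.
   - Slots $2c,2c+1$ hold $(A_c,\ell)$ if $x_c=1$ and $c\notin S_\ell$, and $(\ell,A_c)$ otherwise.
   - For $c'>c$, slots $2c',2c'+1$ hold $(A_{c'},G_{c'})$ if $x_{c'}=1$, and $(G_{c'},A_{c'})$ otherwise.
3. If two or more label items are high, show the empty page.

On these pages, $G_c$ is organic exactly when it is in slot $2c-1$. Every displayed item not declared organic is an ad.

If exactly one buffer has its jackpot, show that buffer alone. It keeps its organic slot if it is organic at the calm profile on its line, and otherwise it is an ad in slot 1. With two or more jackpots, show the empty page. This rule uses buffers well.

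*Admissibility.* A buffer's line is admissible by construction if no other buffer has a jackpot. On its other lines the buffer is never shown.

Consider the line of label item $\ell$ through base profile $x$. If $f(x)=\ell$, the item is always organic in slot $k$. Otherwise it is hidden when low, and is an ad in slot $2c$ or $2c+1$ at score $t_{\ell c}$. This is monotone, because $t_{\ell c}$ decreases in $c$. On all its other lines, $\ell$ is never shown.

Item $A_c$ is shown only at base and probe profiles, always as an ad in slot $2c$ or $2c+1$. When $x_c=1$ it has slot $2c$, except possibly at profiles $(x,\ell,c)$ with $c\in S_\ell$. At those profiles, whatever $x_c$ is, it has slot $2c$ exactly when $f(x)=\ell$. By condition 3 of Definition 4, raising $x_c$ from $0$ to $1$ preserves this event. So $A_c$ is monotone on every line.

*Shortfall.* The standard page has zero regret at $x$. By (3), it has regret $D_{\ell c}(x)$ at $(x,\ell,c)$ for $\ell=f(x)$.

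A page of the second kind has zero regret, as we check layer by layer.

- Layers $r<2c$ are as in the standard page.
- The first $2c$ slots hold the zones above $c$, the buffer $G_c$, and an item of score $t_{\ell c}$. The two largest layer-$2c$ scores among $G_c,A_c,\ell$ are $t_{\ell c}$ and $B_c+1$, so this is optimal.
- For $c'\ge c$, the first $2c'+1$ slots hold zones $1,\dots,c'$ and $\ell$, which is optimal.
- For $c'>c$, the first $2c'$ slots hold the zones above $c'$, item $\ell$, and an item of layer score $B_{c'}+1$. This is the largest layer-$2c'$ score in zone $c'$.

Since $x\in C_{f(x)}$, equation (2) gives $\Lambda(x)=0$. Now apply Lemma 5. ∎

### 4.4 From Mechanisms to Labelings

An admissible rule *induces* a labeling. Set $f(x)=\ell$ if label item $\ell$ is organic in slot $k$ at base profile $x$, and $f(x)=\bot$ if there is no such item.

**Lemma 7.** Every admissible rule and its induced labeling satisfy
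$$Z\cdot\mathrm{OBJ}\le T-\varepsilon\lambda\rho\cdot\mathrm{def}(f)+\varepsilon^2P(n).$$

*Proof.* Define the excess regret
$$\mathrm{Exc}(x,\ell,c)=\mathrm{Reg}(x,\ell,c)-D_{\ell c}(x)\cdot\mathbb 1[f(x)=\ell].$$
If $f(x)=\ell$, admissibility keeps $\ell$ in slot $k$ at $(x,\ell,c)$. Then $\mathrm{Sum}_r(x,\ell,c)\le\mathrm{Top}_r(x)$ for all $r<k$, and (3) gives
$$\mathrm{Exc}(x,\ell,c)\ge\lambda\sum_{r<k}\big(\mathrm{Top}_r(x)-\mathrm{Sum}_r(x,\ell,c)\big).\tag{4}$$
Hence $\mathrm{Exc}\ge0$ in all cases.

If some label item occupies a slot $j<k$ at base profile $x$, then layer $k-1$ gives $\mathrm{Reg}(x)\ge\lambda\ge\sum_\ell w_\ell$. So $\mathrm{Reg}(x)$ covers all bonuses earned outside slot $k$. Together with (2) and $h\ge1$, this yields
$$\Lambda(x)\ge\varepsilon\lambda\cdot\mathbb 1\big[f(x)=\bot\text{ or }x\notin C_{f(x)}\big]+\varepsilon\sum_{\ell,c}\mathrm{Exc}(x,\ell,c).\tag{5}$$

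It remains to account for condition 3 of Definition 4.

**Claim.** Let $f(x)=\ell$, $c\in S_\ell$, $x_c=0$ and $x'=x+e_c$. If $f(x')\ne\ell$, then $\mathrm{Exc}(x,\ell,c)\ge\lambda$ or $\mathrm{Exc}(x',\ell,c)\ge\lambda$.

Suppose both are smaller than $\lambda$. By (4) and integrality, $\mathrm{Sum}_{2c}(x,\ell,c)=\mathrm{Top}_{2c}(x)$. Without $\ell$, only the $2c$ items of zones $1,\dots,c$ reach this sum. So $A_c$ is in the first $2c$ slots at $(x,\ell,c)$.

At $(x',\ell,c)$ the excess equals the regret, so every layer is optimal. Here $\ell$ has score $B_c+2$ and $A_c$ has score $B_c+1$.

- In layer $2c-1$, the buffer $G_c$ has score $B_c+3$. So the first $2c-1$ slots hold the zones above $c$ and $G_c$.
- In layer $2c$, the buffer $G_c$ has score $B_c+1$. So the first $2c$ slots contain $\ell$.

The first $2c$ slots are therefore full without $A_c$. But $(x',\ell,c)$ differs from $(x,\ell,c)$ only by a higher bid of $A_c$, and $A_c$ has lost weight. This contradicts admissibility and proves the claim.

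Charge each point $x$ that violates condition 3 to one excess term supplied by the claim. A term in direction $c$ can be charged only by the lower endpoint of its edge in that direction, so no term is charged twice. Both $\mu(x)$ and $\mu(x')$ are at least $\rho\mu(x)$. Taking expectations in (5) gives $\mathbb E_x\Lambda(x)\ge\varepsilon\lambda\rho\cdot\mathrm{def}(f)$. Lemma 5 completes the proof. ∎

### 4.5 Proof of Theorem 1

Fix an NEXP-complete language $L$, and apply Lemmas 3 and 4 to a word $\omega$. Since $n\ge|\omega|$, we obtain a number $\delta\ge1/\mathrm{poly}(n)$, with $\delta\le1$, such that:

- if $\omega\in L$, some labeling has no defective point;
- if $\omega\notin L$, every labeling has $\mathrm{def}(f)\ge\delta$.

Put $g=\varepsilon\lambda\rho\delta$. Take $1/\varepsilon$ to be a polynomially bounded integer large enough that the assumptions of Section 4.1 hold and $\varepsilon^2P(n)\le g/8$. Lemmas 6 and 7 give
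$$\omega\in L\ \Rightarrow\ Z\cdot\mathrm{OPT}\ge T-g/8,\qquad\quad \omega\notin L\ \Rightarrow\ Z\cdot\mathrm{OPT}\le T-7g/8 .$$

Since $g\ge1/\mathrm{poly}(n)$ and $T\le\mathrm{poly}(n)$, every sufficiently large constant $C$ satisfies
$$n^{-C}(T+g)\le g/4.\tag{6}$$
The threshold $\tau=(T-g/8)/Z$ then gives the stated gap. All scores and probabilities in the construction are ratios of polynomially bounded integers, and so are the values produced by Lemma 2. Enlarging $C$ gives the bound on the data.

For membership in NEXP, guess a page for each of the exponentially many profiles. The best IC and IR prices, if any exist, are the solution of a linear program of exponential size. ∎

## 5 Limits on Optimal and Near-Optimal Mechanisms

Unlike NP-hardness, Theorem 1 gives lower bounds that need no conjecture.

**Corollary 1.** There is a constant $\eta>0$ such that, on the instances of Theorem 1, no deterministic algorithm returns a number in $[(1-n^{-C})\mathrm{OPT},\mathrm{OPT}]$ in time $O(2^{n^\eta})$. In particular, the optimal value has no FPTAS.

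*Proof.* By the time hierarchy theorem, some language in EXP is not decidable in time $O(2^{|\omega|})$. It reduces to the problem of Theorem 1 with $n\le|\omega|^{O(1)}$. For small enough $\eta$, such an algorithm would decide it within that time. ∎

A platform needs to run its mechanism, but need not know its value. We next show that running it is also hard. The instances here have probabilities written in binary.

**Theorem 2.** Let $\mathcal A$ map an instance and a bid profile to a page. Suppose that, for every instance with independent, regular, finitely supported priors, these are the pages of some optimal mechanism. Then every language in EXP is decidable in polynomial time with one call to $\mathcal A$. Hence $\mathcal A$ is not computable in deterministic polynomial time.

*Proof.* Let $L\in\mathrm{EXP}$. Given $\omega$, apply Lemma 3 to $L$ and to its complement, obtaining formulas $\Phi_1$ and $\Phi_0$ on disjoint variables. Add an existential variable $y_0$ that is blind to all universal variables. Append $\neg y_0$ to every clause of $\Phi_1$ and $y_0$ to every clause of $\Phi_0$. The conjunction has value $1$. Every strategy that satisfies it everywhere has $y_0=1$ exactly when $\omega\in L$.

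Apply Lemma 4 and the construction of Section 4.1, now also requiring $2\varepsilon P(n)<\lambda\rho^{d+1}$. Such an $\varepsilon$ has polynomially many bits. By Lemmas 6 and 7, the labeling induced by any optimal mechanism has $\mathrm{def}(f)<\rho^d$. Every point has measure at least $\rho^d$, so no point is defective. By Lemma 4(3), the last slot at one known base profile reveals $y_0$. ∎

One might instead optimize offline without a time limit and store the result compactly, for example as a neural network. Or one might enumerate orders and evaluate nested expectations, as G-CHANGE does, which takes only polynomial space. The next theorem limits both approaches. Here MA is the class of languages with polynomial-size proofs that can be checked in randomized polynomial time.

**Theorem 3.** Consider IC and IR mechanisms with $\mathrm{OBJ}\ge(1-n^{-C})\mathrm{OPT}$ on the instances of Theorem 1.

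1. If every instance has such a mechanism whose pages are computed by a circuit of size $\mathrm{poly}(n)$, then NEXP = MA.
2. If a polynomial-space algorithm computes the pages of such a mechanism from the instance and the bids, then NEXP = PSPACE.

*Proof.* Use the notation of Section 4.5, and suppose $\omega\in L$. Lemma 7 gives $Z\cdot\mathrm{OPT}\le T+g/8$. By (6), such a mechanism has
$$Z\cdot\mathrm{OBJ}\ge Z\cdot\mathrm{OPT}-g/4\ge T-3g/8.$$
Lemma 7 then shows that its induced labeling has $\mathrm{def}(f)\le\delta/2$. If $\omega\notin L$, every labeling has $\mathrm{def}(f)\ge\delta$.

For part 1, the proof of membership is a circuit for $f$. The verifier estimates $\mathrm{def}(f)$ from $O(1/\delta^2)$ random points, evaluating the circuit at most $d+1$ times per point. For part 2, compute $\mathrm{def}(f)$ exactly by enumerating all points in polynomial space. ∎

We close with two statements on the scope of these results, proved in Appendix B. The first covers the class of priors used by An et al.

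**Proposition 1.** The gap problem of Theorem 1, with a possibly larger $C$, remains NEXP-hard for independent, atomless, regular priors on intervals $[0,\bar b_i]$. Here each prior is specified by a virtual value that is piecewise linear in the quantile, and $\gamma_i^A$ may be positive.

The second is a routine application of the polymatroid method of Alaei et al. (2012).

**Proposition 2.** Suppose mechanisms may randomize and need only be Bayesian IC, while organic clicks stay free and ad prices stay in $[0,b_i]$. Then, for independent finitely supported priors, an optimal mechanism can be computed in polynomial time and run in expected polynomial time.

## 6 Conclusion

With one form per item, the optimal position auction is a sort. With two forms, the optimal deterministic dominant-strategy design problem is NEXP-complete, and the hardness survives an inverse-polynomial loss. An efficient mechanism for heterogeneous slots must therefore accept an approximation, restrict the instances, or relax the requirement of deterministic dominant-strategy truthfulness.

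Our reduction does not address a fixed number of slots, or weights so steep that a top ad draws more clicks than a bottom organic item. Nor does it cover mechanisms that are truthful only in expectation over their own coins.

## Appendix A: Missing Proofs in Section 3

### A.1 Proof of Lemma 3

We use two published results.

- **Babai, Fortnow and Lund (1991).** Every $L\in\mathrm{NEXP}$ has a randomized polynomial-time oracle verifier with the following properties. If $\omega\in L$, some oracle makes it accept with probability $1$. Otherwise every oracle makes it accept with probability at most $1/2$.
- **Beneš (1965).** Let $(i_1,\dots,i_{2N-1})=(1,\dots,N,\dots,1)$. Every permutation of $\{0,1\}^N$ is a composition of $2N-1$ maps. The $s$-th map exchanges some of the pairs $\{z,z\oplus e_{i_s}\}$ and fixes all other points.

Pad the verifier so that it uses at least $|\omega|$ coins and makes exactly $Q$ queries of a fixed length, where $Q$ is a power of two. The universal variables are $z=(r,j)\in\{0,1\}^N$, where $r$ is the coin string and $j\in[Q]$.

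A *packet* is a pair $(u,b)$ of a query and an answer bit. Write $(u,b)\preceq(u',b')$ if $u<u'$ lexicographically or the two packets are equal. This relation is transitive. Comparable packets with the same query have the same answer.

The formula checks that the packets can be sorted. Its existential variables are the bits of:

- an answer list $\mathrm{ans}\in\{0,1\}^Q$, blind to $j$;
- packets $P_0,\dots,P_{2N-1}$, blind to nothing;
- for each stage $s$, two packets $E_s^0,E_s^1$ and a bit $v_s$, all blind to $i_s$;
- for each $l\in[N]$, a packet $W_l$, blind to $\{l,\dots,N\}$.

The conditions at $z=(r,j)$ are:

1. The verifier accepts with coins $r$ and answers ans, and $P_0$ consists of its $j$-th query and $\mathrm{ans}_j$.
2. For each $s$, with $i=i_s$, we have $P_{s-1}=E_s^{z_i}$ and $P_s=E_s^{z_i\oplus v_s}$.
3. For each $l$, we have $P_{2N-1}\preceq W_l$ if $z_l=0$, and $W_l\preceq P_{2N-1}$ if $z_l=1$.

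A polynomial-size circuit checks these conditions. Adding an unrestricted existential variable for each gate converts it to CNF without changing the value.

*Completeness.* Let $\omega\in L$, and take the answers from an oracle that is always accepted. Any two of the packets $P_0(z)$ are comparable, so some permutation sorts them along the lexicographic order of $z$. Choose $v_s$, $E_s^0$, $E_s^1$ and $P_s$ according to a Beneš routing of this permutation. Let $W_l(z)$ be the sorted packet at $(z_1,\dots,z_{l-1},1,0,\dots,0)$. All conditions then hold at every point.

*Soundness.* Let $\omega\notin L$, and suppose a strategy fails on a fraction $\zeta$ of the points. Call the other points *good*.

Since $v_s$ is blind to $i_s$, the map $\pi_s(z)=z\oplus v_s(z)e_{i_s}$ is a bijection. If $z$ and $\pi_s(z)$ are both good, condition 2 gives $P_s(\pi_s(z))=P_{s-1}(z)$.

Call $z$ *clean* if all $2N$ points of its trajectory $z,\pi_1z,\pi_2\pi_1z,\dots$ are good. At most a fraction $2N\zeta$ of the points are not clean. Distinct clean points carry their packets $P_0$ unchanged to distinct good endpoints.

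Two such endpoints first differ in some coordinate $l$, so they share $W_l$. By condition 3, their packets are comparable. Hence the packets of all clean points agree with a single oracle.

For at least a fraction $1-2NQ\zeta$ of the strings $r$, every $(r,j)$ is clean. On such an $r$, induction on $j$ shows that the oracle returns exactly the answers in ans, so the verifier accepts. Therefore $1-2NQ\zeta\le1/2$, that is, $\zeta\ge1/(4NQ)$. ∎

### A.2 Proof of Lemma 4

We may assume that no clause mentions a variable twice. Introduce one *flag* coordinate for each existential variable $\nu$ and each clause $\kappa$. A point is a pair $(z,F)$, where $F$ is the set of flags equal to $1$. Under $\mu$, the string $z$ is uniform and each flag is $1$ with probability $1/K$.

There are three kinds of labels.

- **Variable labels $(\nu,s)$, for $s\in\{0,1\}$.** The subcube requires flag $\nu$. The directions are $I_\nu$ and the flags of all clauses containing the literal "$y_\nu=1-s$".
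- **Clause labels $(\kappa,\psi)$, for each literal $\psi$ of $\kappa$.** The subcube requires flag $\kappa$. If $\psi$ is a literal of $y_\nu$, the only direction is flag $\nu$. If $\psi$ is a universal literal, there are no directions, and the subcube also requires $\psi$ to be true.
- **Idle labels, with no directions.** One requires all flags to be $0$. For each pair of flags, another requires both to be $1$.

A point with exactly one flag lies only in subcubes of labels belonging to that flag.

*Part 1.* Take a strategy that satisfies $\Phi$ everywhere. For each $z$ and $\kappa$, choose a true literal $\psi(z,\kappa)$. Assign labels as follows.

- Give $(\nu,y_\nu(z))$ to every point $(z,\{\nu\}\cup H)$, where $H$ is any set, possibly empty, of clauses containing the literal of $y_\nu$ that is false at $z$.
- Give $(\kappa,\psi(z,\kappa))$ to $(z,\{\kappa\})$. If $\psi(z,\kappa)$ is a literal of $y_\nu$, give it also to $(z,\{\kappa,\nu\})$.

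These assignments could collide only at a point $(z,\{\kappa,\nu\})$. That would require the literal of $y_\nu$ in $\kappa$ to be both true and false, so they do not collide. Every remaining point has no flag or at least two flags, and receives an idle label.

Each label is used only inside its subcube, and its region is closed under its directions. For variable labels, this uses that $y_\nu$ is blind to $I_\nu$. So no point is defective.

*Parts 2 and 3.* Given $f$, call $z$ *bad* if some point $(z,F)$ with $|F|=1$ is defective. Let $\zeta$ be the fraction of bad $z$. Each singleton flag set has probability $\frac1K(1-\frac1K)^{K-1}\ge\frac1{3K}$, so
$$\zeta\le3K\,\mathrm{def}(f).$$

Set $\hat y_\nu(z)=s$ if $f(z,\{\nu\})=(\nu,s)$, and $\hat y_\nu(z)=0$ if the label has any other form.

Suppose $z$ is not bad, and let $f(z,\{\kappa\})=(\kappa,\psi)$. If $\psi$ is universal, it is true. If $\psi$ were a literal of $y_\nu$ that is false under $\hat y$, then condition 3 of Definition 4, applied at $(z,\{\kappa\})$ and at $(z,\{\nu\})$, would force two different labels on $(z,\{\kappa,\nu\})$. Hence $\hat y$ satisfies every clause at $z$.

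For $i\in I_\nu$, the function $\hat y_\nu$ is constant on every edge in direction $i$ whose lower endpoint is not bad. If $f$ has no defective point, $\hat y$ is therefore a strategy. This proves part 3.

In general, resampling one coordinate $i\in I_\nu$ of a uniform $z$ changes $\hat y_\nu$ with probability at most $\zeta$. Resampling all of $I_\nu$, one coordinate at a time, changes it with probability at most $N\zeta$. So some fixed setting of those coordinates gives a blind function $y_\nu$ that differs from $\hat y_\nu$ on at most a fraction $N\zeta$ of the points. A union bound over $\nu$ gives
$$1-\mathrm{val}(\Phi)\le(1+KN)\,\zeta\le3K(1+KN)\,\mathrm{def}(f).\qquad∎$$

## Appendix B: Missing Proofs in Section 5

### B.1 Proof of Proposition 1

Every item in Section 4.1 has $o\ge\mathbb Ea$. For buffers this follows from $J_c\le2$, and for label items from $w_\ell>0$.

Write the ad score as a non-increasing step function $a(u)$ of a uniform quantile $u\in[0,1]$. Define
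$$\tilde a(u)=a(u)+\varepsilon^2(\tfrac12-u),\qquad b(u)=\frac Ru\int_0^u\big(\tilde a(s)-\mathbb Ea\big)\,ds,$$
and set $\gamma^A=\mathbb Ea$ and $\gamma^O=o$.

Since $\tilde a$ is strictly decreasing, $b$ is continuous and piecewise smooth with negative derivative. Also $b(1)=0$. So the value $b(u)$ has a density on an interval $[0,\bar b]$. Its virtual value is $(u\,b(u))'=R(\tilde a(u)-\mathbb Ea)$. Thus the prior is regular and the ad score is $\tilde a$.

The argument of Lemma 1 applies to all positive bids, with Myerson's payments for continuous priors. So the new optimum is the supremum of (1) over admissible rules. Replacing $\tilde a$ by $a$ changes (1) by at most $n\varepsilon^2$.

With the scores $a$, this supremum equals the optimum of the finite instance. A finite rule extends by treating all bids with the same score alike. Conversely, given an admissible rule on the intervals, draw one representative bid for each item and each score, independently from the conditional prior. Restricting the rule to these bids gives an admissible finite rule with the same objective in expectation.

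The two optima therefore differ by at most $n\varepsilon^2$. Section 4.5 applies after enlarging $P$. ∎

### B.2 Proof of Proposition 2

For each type $t=(i,b)$, of probability $\pi_t$, introduce three variables. Let $X_t^A,X_t^O\ge0$ be the expected slot weights that it receives in ad and organic form, and let $P_t$ be its expected payment. The objective, Bayesian IC, and the necessary condition $0\le P_t\le b\,\alpha_i^AX_t^A$ are all linear in these variables.

For a set $S$ of types, let $n_S$ be the number of items whose realized type lies in $S$. Every mechanism satisfies
$$\sum_{t\in S}\pi_t(X_t^A+X_t^O)\le\Gamma(S):=\mathbb E\big[\beta_1+\dots+\beta_{\min(k,n_S)}\big].$$
The function $\Gamma$ is monotone and submodular, since it averages non-decreasing concave functions of cardinality. It is computable by dynamic programming over the items.

These inequalities thus define a polymatroid. In polynomial time, the ellipsoid method solves the linear program and writes the vector $(\pi_t(X_t^A+X_t^O))_t$ as a convex combination of vertices of that polymatroid (Grötschel, Lovász and Schrijver 1988). Each vertex corresponds to an ordered list of types. It is realized by ranking items according to the list and hiding unlisted types.

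The mechanism draws a list from this combination. It chooses the form of each displayed item independently, with odds $X_t^A:X_t^O$, and charges $P_t/(\alpha_i^AX_t^A)\le b$ per ad click. This realizes the optimum of the linear program. ∎
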